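# Maximum Weight Matching in General Graphs in Time Sensitive to the Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph with $n$ vertices, $m$ edges and edge weights in $\{1,\dots,W\}$. Let $\Gamma$ be the amount by which the best fractional matching outweighs the best matching. We show that a maximum weight matching can be found in time $(T(m)+m)\,m^{o(1)}\min\{n,1+\Gamma\}^{2/5}\log^2(2W)$, where $T(m)$ is the time for maximum cardinality matching. The reduction is deterministic. With the almost-linear-time randomized cardinality algorithm of a recent preprint, the expected time is $m^{1+o(1)}\min\{n,1+\Gamma\}^{2/5}\log^2(2W)$. Our technique is to spread the free vertices fractionally over the graph and to adjust dual variables only where their density is high.

## 1 Introduction

We are given a graph $G=(V,E)$ without isolated vertices, and weights $w:E\to\{1,\dots,W\}$. We seek a matching of maximum total weight. Write $n=|V|$ and $m=|E|$. Arithmetic on integers of $O(\log(nW))$ bits takes constant time.

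A *fractional matching* assigns nonnegative values to the edges, with sum at most 1 at each vertex. The *integrality gap* $\Gamma$ is the maximum weight of a fractional matching minus the maximum weight of a matching. It is zero in bipartite graphs.

Two neighbours of our problem can now be solved in almost-linear time. The fractional problem is a minimum cost flow problem [4, 2], and a 2026 preprint of OpenAI [17] solves the unweighted problem in general graphs. For weighted general graphs, the best bound with logarithmic dependence on $W$ has remained at about $m\sqrt n$ since Gabow and Tarjan [11]. Huang and Kavitha [13] connected the weighted and unweighted problems by a reduction that makes $W$ rounds of cardinality computations. Table 1 summarizes these results.

| Running time | Source |
|---|---|
| $O(n(m+n\log n))$ | Gabow [10] |
| $\tilde O(m\sqrt n\log(nW))$ | Gabow and Tarjan [11] |
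| $O(m\sqrt n\log(nW))$ | Duan, Pettie and Su [7] |
| $O(W\cdot T(m))$ | Huang and Kavitha [13], Pettie [19] |
| $(T(m)+m)\,m^{o(1)}\min\{n,1+\Gamma\}^{2/5}\log^2(2W)$ | This work |

*Table 1: Maximum weight matching in general graphs.*

### 1.1 Contributions and Technique

Let $T(m)$ bound the time to find a maximum cardinality matching in a graph of size $O(m)$. We assume that $T(m)/m$ is nondecreasing.

**Theorem 1.1.** *A maximum weight matching can be computed in time*
$$(T(m)+m)\,m^{o(1)}\min\{n,1+\Gamma\}^{2/5}\log^2(2W).$$
*The algorithm need not know $\Gamma$. It is deterministic apart from the cardinality subroutine.*

The algorithm of [17] runs in $m^{1+o(1)}$ time and returns a maximum matching with probability at least $2/3$. One search for an augmenting path checks its output, so it can be repeated until it succeeds.

**Theorem 1.2.** *With the algorithm of [17] as the subroutine, the expected time is $m^{1+o(1)}\min\{n,1+\Gamma\}^{2/5}\log^2(2W)$. In particular:*

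1. *If $G$ has at most $\nu$ vertex-disjoint odd cycles, then $\Gamma$ may be replaced by $\nu W$.*
2. *If edges have costs in $\{0,\dots,W\}$ and the cheapest perfect matching costs $C$, then it can be found within this bound with $C$ in place of $\Gamma$.*

For the first statement, round a basic optimal fractional matching; each of its disjoint odd cycles loses at most $W/2$. For the second, use the weights $nW+1-\mathrm{cost}(e)$, whose gap is at most $C$.

For polynomial weights the bound is almost linear when $\Gamma=m^{o(1)}$, and it is always polynomially below $m\sqrt n$. We do not obtain almost-linear time for all instances.

To see where the exponent comes from, suppose the dual objective exceeds the optimum by $\gamma$ and there are $k$ free vertices. An iteration in the style of [13] lowers the dual objective by $\Omega(k)$, so $O(\gamma/k)$ iterations halve $k$. Alternatively, we can make $k$ searches for augmenting paths. Choosing the better of the two costs about $\sqrt\gamma$ passes over the graph.

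We perform $R=O(k+\gamma/k)$ iterations at the cost of about $R^{2/3}$ passes. We keep a fractional matching, whose uncovered mass is spread over the graph. An iteration changes dual variables only where the density of this mass is above a threshold, and the threshold moves slowly. Mass crosses the threshold only from denser to sparser places. Hence a quadratic potential pays for all work except that in a thin band around the threshold. The region to be changed is found by a maximum flow computation that discovers its network as it runs.

### 1.2 Related Work

The primal-dual framework is due to Edmonds [8]. Kao, Lam, Sung and Ting [14] gave the bipartite predecessor of the reduction in [13]. Li, Li and Zhang [15] recently obtained an $n^{2+o(1)}$-time cardinality algorithm, independently of [17].

Several ingredients are borrowed.

- Starting from a fractional optimum goes back to Derigs and Metz [6].
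- The scaling scheme in Section 4, which liquidates large blossoms and postpones a few free vertices, is adapted from Duan, Pettie and Su [7].
- Thresholds on densities are suggested by Fujishige's lexicographically optimal bases [9].
- The use of a forest to certify positive surplus is due to Lovász [16].
- Flows with a sink at every vertex appear in local clustering [18].
- Our flow routine is a variant of the incremental interior point method of [3, 5], and it uses the data structure of [5].

## 2 Method and Preliminaries

In Sections 2 and 3 all weights are even integers. Put $\mathrm{vol}(v)=\deg(v)+1$, extend vol additively to sets, and let $N=\mathrm{vol}(V)$.

**The dual.** The dual of Edmonds' linear program has variables $y_v\ge0$ for vertices and $z_B\ge0$ for odd sets. It minimizes $D=\sum_v y_v+\sum_B z_B\lfloor |B|/2\rfloor$ subject to
$$\mathrm{slack}(uv)=y_u+y_v+\sum_{B\ni u,v}z_B-w(uv)\ \ge\ 0\qquad(uv\in E).$$
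An edge is *tight* if its slack is zero. The *gap* of a feasible dual is $D$ minus the maximum weight of a matching.

A *blossom* is an odd cycle of tight edges on disjoint *children*, which are vertices or smaller blossoms. After any one vertex of a blossom is deleted, the rest can be perfectly matched with the edges of these nested cycles.

**Definition 2.1.** A *configuration* consists of the following.

- A feasible dual with integral $y$ and even $z$, where $z$ is supported on a laminar family of blossoms. The maximal blossoms and the remaining vertices are called *nodes*.
- A matching of tight edges between nodes.
- A set of unmatched nodes, called *settled*, each containing a vertex with $y_v=0$.

The other unmatched nodes are *free*.

A configuration without free nodes yields a maximum weight matching, by complementary slackness. A node that is a blossom with $z_B=0$ can be *opened*, that is, replaced by its children, without changing the number of free nodes. The ends of a tight edge have $y$-values of equal parity, so every node has a parity.

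**Lemma 2.1 (dual step).** *Let $Y$ and $J$ be disjoint sets of nodes, all of one parity. Suppose that every tight edge leaving a node of $Y$ ends in $J$, that all vertices in $Y$ have $y_v>0$, and that all nodes of $J$ that are blossoms have $z_B>0$. Subtract 1 from $y$ on $Y$ and add 1 on $J$. Add 2 to $z$ on the blossom nodes of $Y$ and subtract 2 on those of $J$. Then the dual stays feasible and $D$ falls by $|Y|-|J|$. Slacks inside nodes, and between $Y$ and $J$, are unchanged.*

*Proof.* An edge between two nodes of $Y$ has positive even slack and loses 2. An edge from $Y$ to a node outside $Y\cup J$ has positive slack and loses 1. No other slack decreases. Each node of $Y$ changes $D$ by $-1$, and each node of $J$ changes it by $+1$. ∎

We use two standard ways of making progress. The first is Edmonds' search from one free node, as implemented by Galil, Micali and Gabow [12].

**Lemma 2.2.** *A configuration with a free node can be turned into one with fewer free nodes in $O(N\log N)$ time.*

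The second is essentially an iteration of [13].

**Lemma 2.3.** *Given a configuration and a number $k$, in $O(T(N)+N\log N)$ time we can either obtain a configuration with at most $k$ free nodes, or make a dual step that lowers $D$ by at least $k/2$.*

*Proof.* Open nodes with $z_B=0$ as long as there are any. Take two copies of the graph of tight edges between nodes. Join each node containing a vertex with $y_v=0$ to its copy. A maximum matching, restricted to the better copy, minimizes the number of free nodes.

If more than $k$ remain, grow a Hungarian forest from them, shrinking blossoms. By minimality, its even and odd nodes satisfy the conditions on $Y$ and $J$ in Lemma 2.1, except possibly for parity. Each tree has one parity and one more even node than odd nodes. Use the trees of the more frequent parity. ∎

**Flows in a growing network.** Consider a network with a source and a sink. Its size is $N^{O(1)}$, and its capacities are infinite or are integers bounded by $N^{O(1)}$. Arcs at the source and at the sink have finite capacity. Some of these arcs, each of capacity at least 4, are *watched*. The *relaxed network* gives the watched arcs infinite capacity.

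A flow procedure may *fire* a watched arc, which then ceases to be watched. Initially, and after each firing, the caller may insert arcs and may stop the procedure. Let $M$ be the final number of arcs and $F$ the final maximum flow value.

**Lemma 2.4.** *Suppose that whenever the caller hands control to the procedure, the relaxed network has maximum flow value at least $F$. There is a deterministic procedure with these properties.*

1. *It takes time $(M+F+\sqrt N)N^{o(1)}$.*
2. *The fired arcs have total capacity $O(F+1)$.*
3. *Unless stopped, it ends at a moment when the network and the relaxed network have the same maximum flow value.*

The proof is in Section 5. Ordinary maximum flows and minimum cuts are computed in deterministic almost-linear time by [2].

## 3 The Algorithm

This section proves the main technical result.

**Theorem 3.1.** *Take a configuration with $k\ge2$ free nodes and gap at most $\gamma\le3n$, and let $R=k+8\gamma/k$. A configuration with at most $k/2$ free nodes can be computed deterministically in time $(NR^{2/3}+kR)N^{o(1)}$. The dual changes only through dual steps, each lowering $D$ by at least $k/8$.*

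Fix $K=\lceil R^{1/3}\rceil+4$ and $Q=\lceil 8KN/k\rceil$. One free node will correspond to $Q$ units of mass.

**Spread configurations.** We label each node *outer*, *inner* or *idle*, and maintain the following.

- Idle nodes are settled, or are matched to each other by tight edges. Idle nodes that are blossoms have $z_B>0$.
- There is a forest $\mathcal F$ of tight edges, each joining an outer node to an inner node. Every inner node has degree at least 2 in $\mathcal F$.
- The edges of $\mathcal F$ carry integers $x(e)\ge0$. These sum to exactly $Q$ at each inner node, and to at most $Q$ at each outer node.

The *mass* $a(o)$ of an outer node is $Q$ minus its sum, and its *density* is $a(o)/\mathrm{vol}(o)$. Other nodes have mass and density 0. A vertex $v$ has the density $d(v)$ of its node.

The *surplus* is the number of outer nodes minus the number of inner nodes. The total mass is $Q$ times the surplus. Root each tree at an outer node and match each inner node to a child. This gives a configuration whose number of free nodes is the surplus.

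We start with the free nodes outer and all others idle, opening idle blossoms with $z_B=0$. We stop as soon as the surplus is at most $k/2$. Counting the edges of a forest gives
$$\sum_{j\text{ inner}}(\deg_{\mathcal F}(j)-2)\le k.\tag{3.1}$$

We use four operations that preserve the surplus.

**Clean.** Suppose $x$ satisfies the sum conditions on an arbitrary set of tight outer–inner edges. Cancel cycles in its support by alternating changes, and let $\mathcal F$ be the resulting support. An inner node of degree 1 now lies on an isolated edge of value $Q$. Match its two ends and make them idle. Repeatedly open idle blossoms with $z_B=0$. No density changes. We call the result *clean*.

**Grow.** Suppose a tight edge joins an outer node to an idle node $j$ matched to $o$. Make $j$ inner and $o$ outer. Add the tight edge to $\mathcal F$ with value 0, and the edge $jo$ with value $Q$.

**Shrink.** Suppose a tight edge joins two outer nodes of one tree, and every inner node on the tree path between them has degree 2. Contract this odd cycle into an outer blossom with $z_B=0$. Every other inner node has at most one forest edge to the path, so its degree is unchanged. The path has one more outer node than inner nodes, so the mass of the blossom is the sum of the masses on the path.

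**Open.** Suppose the configuration is clean and $j$ is an inner blossom with $z_j=0$. Call a child of $j$ an *entry* if a forest edge ends in it. The entries cut the cycle of $j$ into segments, and an odd number of these have odd length.

Suppose exactly one segment is odd. Match its interior nodes in pairs and make them idle, opening those with $z_B=0$ as in Clean. What remains is a path $c_0,\dots,c_{2h}$. Its ends are entries, and all its entries have even index. Let $P_i$ be the total value of the forest edges entering $c_0,\dots,c_{2i}$. Make the even children inner and the odd children outer, and set
$$x(c_{2i}c_{2i+1})=Q-P_i,\qquad x(c_{2i+1}c_{2i+2})=P_i\qquad(0\le i<h).$$
The result is clean and no density changes.

Otherwise there are three entries that cut the cycle into three odd segments. Match them to three forest neighbours of $j$, and match the other children along the cycle. This is case (c) of the next lemma.

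**Lemma 3.1 (removal).** *Suppose that one of the following holds.*

*(a) An outer node contains a vertex with $y_v=0$, or has a tight edge to a settled node.*

*(b) A tight edge joins two outer nodes, and Shrink does not apply to it.*

*(c) Open matches an inner blossom to three outer nodes.*

*Then the nodes involved can be made idle, giving a clean spread configuration of smaller surplus. This uses at most $3Q$ updates along tree paths, and it changes the masses by at most $7Q$ in total.*

*Proof.* We first put the outer nodes involved in different trees. In case (c), delete the blossom from $\mathcal F$. In case (b), if both nodes are in one tree, delete a path edge at an inner node of degree at least 3. Every remaining inner node still has degree at least 2.

Root these trees at the outer nodes involved, and delete the roots. The sums at inner nodes now fall short of $Q$ by at most $3Q$ in total. Every inner node in these trees has a child.

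Start at an inner node that falls short and walk downwards. From an inner node go to any child. From an outer node go to a child along an edge of positive value, if there is one. The walk ends at an outer node $o$ all of whose child edges have value 0.

The parent of $o$ either falls short or was entered by a positive edge. So the edge into $o$ has value less than $Q$, and $a(o)\ge1$. Alternately add and subtract 1 along the walk. This repairs one unit of shortfall and takes one unit of mass from $o$. Repeat, and finally clean.

The first deletion releases at most $Q$ units of mass. The deleted roots hold at most $3Q$, and the repairs take at most $3Q$. ∎

**A round.** The algorithm works in rounds, each starting from a clean spread configuration. In successive rounds the *threshold* $t$ takes the values $2K,2K-1,\dots,K+1$, and then starts again. We call $K$ such rounds a *sweep*.

A round first applies Open, and Lemma 3.1(c) when needed, until all inner blossoms have $z_B>0$. It then makes a *search*.

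The nodes at the start of the search are called *pieces*. They retain their identity, mass and density if they are later shrunk into larger nodes. A piece that lies in an outer node is

- *high* if its density is at least $t+4$,
- *low* if its density is at most $t-4$, and
- *exposed* otherwise.

In particular, an inner or idle piece is low when it first comes to lie in an outer node. The initially exposed pieces form the *band*, whose volume we denote by $b$. High and exposed pieces are called *scanned*.

The search builds a network, starting from the band. A piece $p$ that is in the network and in an outer node has a *terminal arc*. This is an arc from the source of capacity $a(p)-t\,\mathrm{vol}(p)$, or an arc to the sink of capacity $t\,\mathrm{vol}(p)-a(p)$, whichever is nonnegative. The arc is watched if $p$ is high or low. If it fires, $p$ becomes exposed and is no longer high or low.

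We run the procedure of Lemma 2.4. Initially, and after each firing, we apply the following rules exhaustively. Rules 1 and 2 have priority.

1. Let a tight edge join a scanned piece $p$ to an inner node $j$. If $p$ is exposed, insert an infinite arc $p\to j$. If $p$ is high, insert this arc provided that $j$ has no arc from a high piece, and that $j$ either is in the network or has a forest edge to a piece that is not high.
2. For every forest edge $e=pj$ at an inner node $j$ in the network, insert an infinite arc $p\to j$ and an arc $j\to p$ of capacity $x(e)$.
3. If a tight edge joins a scanned piece to a matched idle node, apply Grow.
4. Let a tight edge $e$ join a scanned piece to a different outer node. Let $B$ be the smallest subtree of $\mathcal F$ that contains both ends of $e$ and that contains, with each inner node, all outer nodes having an arc to it. Suppose $B$ exists and all its inner nodes have degree 2 in $\mathcal F$. Then contract $B$ by applying Shrink first to $e$ and then to these arcs. For each edge of each new cycle, insert infinite arcs in both directions between the pieces at its ends. Otherwise *interrupt* the search.
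5. If a scanned piece contains a vertex with $y_v=0$, or has a tight edge to a settled node, interrupt the search.

After an interruption a removal is available. For Rule 5 this is Lemma 3.1(a). For Rule 4, the same sequence of Shrink operations reaches an edge to which Lemma 3.1(b) applies.

The search does not alter $x$ on existing forest edges. When it ends we compute an integral maximum flow $f$ in the network, of value $F$. To *apply* $f$ means to add $f(p\to j)-f(j\to p)$ to $x(pj)$ on every outer–inner edge, and then to clean. The round ends in one of three ways.

- **(A)** The search was not interrupted. Apply $f$ and make the dual step of Lemma 3.4.
- **(B)** The search was interrupted and $F\ge4b+N/K$. Apply $f$.
- **(C)** The search was interrupted and $F<4b+N/K$. Discard $f$ and perform the removal.

### 3.1 Correctness

Given a flow, let $a'(p)$ be $a(p)$, minus the flow from the source to $p$, plus the flow from $p$ to the sink. This number lies between $a(p)$ and $t\,\mathrm{vol}(p)$.

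**Lemma 3.2.** *Applying a flow gives a spread configuration. Before cleaning, the mass of each outer node is the sum of $a'(p)$ over its pieces.*

*Proof.* When Rule 4 absorbs an inner node, all arcs at that node become internal to the new blossom. Hence every arc between different nodes joins an outer node to an inner node.

The capacities keep $x$ nonnegative, and flow conservation preserves the sum $Q$ at inner nodes. Masses add under Shrink. Summing flow conservation over the pieces of an outer node therefore gives the formula for its mass, which is nonnegative. ∎

Consider a moment at which no rule applies and the relaxed network has a finite minimum cut, with source side $\Sigma$. Let $Y$ consist of all high pieces together with the exposed pieces in $\Sigma$.

The pieces of a newly shrunk node are joined by infinite arcs in both directions. Moreover, $\Sigma$ contains every high piece of the network and no low piece. Thus $Y$ is a union of outer nodes, and we regard it as a set of nodes.

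Let $J$ be the set of nodes reached by tight edges leaving nodes of $Y$. By Rules 3–5, all nodes of $J$ are inner, and $y$ is positive on $Y$. By Rules 1 and 2:

> (∗) Each $j\in J$ either has all its forest edges going to high pieces, or lies in $\Sigma$ and has all its forest edges in the network. The second alternative holds whenever $j$ is in the network.

The next lemma verifies the hypothesis of Lemma 2.4.

**Lemma 3.3.** *The capacity of $\Sigma$ is at least the value of any flow in any later network of the same search.*

*Proof.* Let $E^+$ be the total capacity of source arcs to pieces outside $Y$. Let $E^-$ be the total capacity of sink arcs from pieces in $Y$. Only exposed pieces can contribute to these sums, so neither grows later.

All forest edges at $Y$ go to $J$. The forest edges from $J$ to nodes outside $Y$ therefore have total value $Q|J|-(Q|Y|-a(Y))$. By (∗), they give arcs that cross the cut. Hence
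$$\mathrm{cap}(\Sigma)\ \ge\ E^++E^-+a(Y)-Q(|Y|-|J|).\tag{3.2}$$

Now take a flow in a later network, with resulting values $x'$ and $a'$. The vector $x'/Q$ is a fractional matching in a bipartite graph, and it covers all inner nodes. It is therefore a convex combination of matchings that cover them. Draw one at random.

In each uncovered outer node, choose a piece $p$ with probability proportional to $a'(p)$, and leave it uncovered. Extend the matching through the blossoms shrunk in this search. We obtain a random matching of pieces along tight edges. Each piece $p$ in an outer node is uncovered with probability $a'(p)/Q$.

Each node of $Y$ consists of an odd number of pieces. Every tight edge leaving it ends in one of the $|J|$ pieces that form $J$. So at least $|Y|-|J|$ pieces in $Y$ are always uncovered, and $a'(Y)\ge Q(|Y|-|J|)$.

The value of the flow is at most $E^++(a(Y)-a'(Y))+E^-$. By (3.2), this is at most $\mathrm{cap}(\Sigma)$. ∎

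**Lemma 3.4.** *In case (A) there is a dual step that preserves the spread configuration and lowers $D$ by at least $k/8$.*

*Proof.* By Lemma 2.4(3), a minimum cut $\Sigma$ of the relaxed network is also a minimum cut of the network. So $f$ saturates the arcs leaving $\Sigma$ and vanishes on those entering it.

By (∗), after $f$ is applied every edge of positive value at $J$ goes to $Y$. Cleaning only shrinks the support. Nodes of $Y$ now have density at least $t$, so cleaning leaves them outer. All other nodes have density at most $t$.

Thus $Y\cup J$ is a union of trees of $\mathcal F$, and
$$Q(|Y|-|J|)=a'(Y)\ \ge\ Qk/2-2KN\ \ge\ Qk/4 .$$
Each tree has one parity. Apply Lemma 2.1 to the trees of the parity that contributes more to $|Y|-|J|$. Forest edges stay tight, and idle nodes are unaffected. ∎

### 3.2 Implementation

We first bound the work in terms of changes in density. Define
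$$\phi(d)=\max\{3K-d,0\}^2,\qquad \Phi=\sum_v\mathrm{vol}(v)\,\phi(d(v)),\qquad \bar d=\min\{d,3K\}.$$

Apart from removals, the densities in a round change by at most two *smoothing steps*. First the flow moves the density of each piece towards $t$ without passing it, conserving total mass. Then densities are averaged over each newly shrunk node.

**Lemma 3.5.** *A smoothing step from $d$ to $d'$ lowers $\Phi$ by at least $\sum_v\mathrm{vol}(v)(\bar d(v)-\bar d'(v))^2$. Applying a flow of value $F$ lowers $\Phi$ by at least $F-4b$. All smoothing steps together lower $\Phi$ by $O(K^2N)$.*

*Proof.* Checking the positions of $d$ and $d'$ relative to $3K$ gives
$$\phi(d)-\phi(d')\ \ge\ \phi'(d')(d-d')+(\bar d-\bar d')^2 .$$
For averaging, the linear terms have weighted sum zero. For a flow, $d'$ lies between $d$ and $t$. So each linear term is at least $\phi'(t)(d-d')$, and these have weighted sum zero. This proves the first claim.

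For the second, subtract from $\phi$ its tangent at $t$. This does not affect the change in $\Phi$, and now no piece's contribution increases. A piece of density at most $t-4$ loses at least 4 for each unit it receives. The band receives at most $4b$ units.

For the third, initially $\Phi\le9K^2N$. There are at most $k$ removals, and together they change the masses by at most $7Qk=O(KN)$. Since $|\phi'|\le6K$, they raise $\Phi$ by $O(K^2N)$. ∎

There are at most $8\gamma/k$ rounds of type (A) and at most $k$ of type (C). Each round of type (B) lowers $\Phi$ by at least $N/K$, so there are $O(K^3)=O(R)$ of them. Hence there are $O(R)$ rounds and $O(R/K+1)$ sweeps. Put
$$H=K^2N+RN/K=O(NR^{2/3}).$$

**Lemma 3.6.** *Each of the following has sum $O(H)$ over all rounds: the band volume $b$; the flow value $F$; the volume of exposed pieces; and the volume of vertices that are high at the start of exactly one of two consecutive searches.*

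*Proof.* Give a vertex $v$ a credit of $2\Delta^2$ when a smoothing step changes $\bar d(v)$ by $\Delta$. Give it $|\Delta|$ when a removal does so. By Lemma 3.5 and its proof, the credits weighted by volume total $O(K^2N)$.

Suppose $v$ is in the band in two rounds of one sweep that are $h\ge16$ rounds apart. Then $\bar d(v)$ falls by at least $h-8\ge h/2$ between them. There are at most $2h$ smoothing steps in between, and $|\Delta|\le\frac18+2\Delta^2$. So $v$ earns a credit of at least $h/4\ge4$.

It follows that in each sweep, $v$ is in the band $O(1+c)$ times, where $c$ is its credit in that sweep. This bounds $\sum b$.

In each round, $F$ is at most $4b+N/K$ plus the decrease of $\Phi$ by smoothing. This bounds $\sum F$. A watched arc at $p$ has capacity at least $4\,\mathrm{vol}(p)$. By Lemma 2.4(2), the exposed volume in a round is therefore $b+O(F+1)$.

Finally, suppose $v$ is high at the start of exactly one of two consecutive searches in a sweep. Then $v$ is in the band in one of them, or $\bar d(v)$ changes by at least 7 and $v$ earns a constant credit. The transitions between sweeps contribute at most $N$ each. ∎

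**Data structures.** As in [12], the vertices of each node are kept in blossom order in a concatenable queue, which supports additions to $y$ and range sums. Outer nodes are kept in a search tree ordered by density.

We store $\mathcal F$, together with a spanning tree of each node, in top trees [1]. In $O(\log N)$ time these support links, cuts, alternating additions and minima on paths, locating a flagged node on a path, and locating a leaf on a given side of an edge. They are used as follows.

- Cycle cancelling costs $O(\log N)$ per inserted or deleted forest edge.
- A walk in Lemma 3.1 is found by choosing a leaf below its starting node. If the path to the leaf leaves an outer node by an edge of value 0, we cut that edge and try again.
- The test in Rule 4 is made before anything is shrunk. We flag the inner nodes that are in the network and those of degree at least 3. The test then takes one path query for each network arc or flagged node that it visits. If the test succeeds, those arcs become internal. If it fails, the search ends.
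- For Open, we read the forest edges at the blossom once, and use range sums for it and its descendants.

Call a vertex *active* if it is in a high piece or, during a dual step, in $Y$. An inner node outside the network is *marked* once we have checked that all its forest edges end in active vertices. It loses its mark when one of these is deactivated or when it enters the network. The network is discarded before the dual step. The duals of active vertices, of their nodes and of marked nodes are stored relative to a common clock.

Each vertex keeps a heap of its edges to active vertices, with keys independent of the clock. The minima are aggregated over nodes and kept in global heaps, separately for ends that are active, marked, or neither. Activating or deactivating $v$ costs $\tilde O(\mathrm{vol}(v))$. These heaps report:

- tight edges from active vertices to a given node, as Rule 1 requires;
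- tight edges from active vertices to outer nodes, to idle nodes, and to unmarked inner nodes outside the network;
- active vertices with $y_v=0$, and inner blossoms with $z_B=0$.

A reported inner node is either marked or put in the network. A reported edge inside an outer node is discarded until its end is next activated. This is safe, because an outer node is opened only after it becomes idle, and its vertices are then deactivated. The tight edges of an exposed piece are listed directly.

Before a dual step we activate $Y$ and process the reported inner nodes, after which the marked nodes are exactly $J$. After any dual step, all vertices of $Y$ have the same parity. So at the next step one of the two parity classes consists only of vertices activated in the meantime. We update that class and its inner neighbours explicitly, and handle the other class by the clock.

*Proof of Theorem 3.1.* Correctness follows from Lemmas 3.1–3.4. By Lemma 3.6, activations and deactivations have total volume $O(H)$. It remains to count network arcs and structural operations.

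Consider the inner nodes that enter the network in one round. They include all those created by Grow. Those with a tight edge to an exposed piece number at most the exposed volume.

Each of the others has an arc from a high piece and an arc of positive capacity to a low piece. We can send one unit through each of them simultaneously, since a watched arc at $p$ has capacity at least $\mathrm{vol}(p)$. So there are at most $F$ of them. By (3.1), the arcs not coming from blossom cycles number $O(H+kR)$ over all rounds.

Next we bound the total cycle length of the blossoms opened while inner. The initial blossoms contribute $O(n)$. For a blossom $B$ created by Shrink, the cycle length is at most three times the number of inner nodes it absorbed.

Before $B$ can be part of an inner node, it or one of its ancestors must be idle with positive $z$. So all vertices of $B$ must first be active. Charge each absorbed inner node to the next activation of one of its vertices. That vertex cannot be absorbed again as part of an inner node before this activation. Hence each activation is charged at most once, and the total is $O(H)$.

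Inner nodes are created only by Grow and Open, so there are $O(H)$ of them. Each is absorbed at most once. This bounds the total length of all shrunk cycles by $O(H)$, and with it the cost of opening idle blossoms.

Removals use $O(kQ)=O(KN)$ path updates. By (3.1), reading the forest edges of tested or opened inner nodes costs $O(1)$ per node, plus $O(k)$ per round or removal. Lemma 2.4 now gives a total time of $(H+kR+R\sqrt N)N^{o(1)}$. Since $R=O(n)$, this is the claimed bound. ∎

## 4 Proof of Theorem 1.1

Write $X=(T(N)+N)N^{o(1)}$.

**Lemma 4.1.** *Let the weights be even, and let a configuration have gap at most $\gamma$, where $1\le\gamma\le3n$. In time $\gamma^{2/5}X$ we can reach a configuration with at most $\gamma^{2/5}$ free nodes, using at most $18\gamma^{3/5}$ dual steps.*

*Proof.* Apply Lemma 2.3 until at most $\gamma^{3/5}$ free nodes remain. This takes at most $2\gamma^{2/5}$ dual steps.

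Then apply Theorem 3.1 as long as $k>\gamma^{2/5}$. Each application has $R\le9\gamma^{3/5}$. Hence $NR^{2/3}=O(N\gamma^{2/5})$ and $kR=O(\gamma^{6/5})=O(N\gamma^{1/5})$. The numbers $8\gamma/k$ sum to at most $16\gamma^{3/5}$. ∎

**Small gap.** Solve the maximum weight matching problem on the bipartite double cover of $G$ by minimum cost flow [2]. This gives integral optimal duals $y^1,y^2$ in time $m^{1+o(1)}\log(2W)$. Then $y=y^1+y^2$ and $z=0$ are feasible for the weights $2w$, with gap $2\Gamma$. Start with the empty matching.

For $\gamma=1,2,4,\dots\le3n$, run Lemma 4.1, abandoning the trial if $D$ falls by more than $\gamma$. The time bound uses the gap only to count dual steps, so it holds for abandoned trials too. When a trial finishes, eliminate the remaining free nodes by Lemma 2.2.

If $\Gamma\le n/2$, a trial with $\gamma=O(1+\Gamma)$ finishes, and the total time is $(1+\Gamma)^{2/5}X$ after the flow computation. If no trial finishes, then $\min\{n,1+\Gamma\}=\Theta(n)$ and we use scaling.

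**Large gap.** Let $L=\lceil\log_2(W+1)\rceil$ and $s=36(3n)^{3/5}$. Call a blossom *large* if it has more than $s$ vertices. Scale $i$ uses the weights
$$w_i(uv)=2\lfloor w(uv)/2^{L-i}\rfloor-\ell_u-\ell_v ,$$
where the offsets $\ell_v\ge0$ are initially zero.

We maintain that each scale starts from a configuration without free nodes for the previous weights, in which the large blossoms have total $z$-value at most $n$. For scale 1 take $y=z=0$. Scale $i$ has four steps.

1. Double the offsets and $z$, and replace $y$ by $2y+2$. The weights are now even. The dual is feasible and has gap at most $2n$.
2. For each large blossom $B$, add $z_B/2$ to $y$ on $B$ and delete $B$. Feasibility is preserved, $y$ stays even, and the gap is at most $3n$.
3. For each maximal remaining blossom $B$, solve the instance on $G[B]$ with the even weights $w_i(uv)-y_u-y_v$, omitting edges of nonpositive weight. Let $(y',z')$ be its optimal dual. Add $y'$ to $y$, and replace the blossoms and $z$-values inside $B$, including $B$ itself, by the new ones. The old $z$-values, with zero vertex values, were feasible for this instance. So $D$ does not increase. With the empty matching we again have a configuration.
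4. Apply Lemma 4.1 with $\gamma=3n$. If $i<L$, choose a vertex $v$ in each free node, add $y_v$ to $\ell_v$, and set $y_v=0$. No slack changes, and the node becomes settled.

Large blossoms gain $z$-value only in step 4. Each dual step adds at most $2n/s$ to their total. The total is therefore at most $18(3n)^{3/5}\cdot2n/s=n$, which preserves the invariant.

After scale $L$, add the offsets back to $y$ and to the weights. This gives a configuration for the weights $2w$ with $O(Ln^{2/5})$ free nodes. We eliminate them by Lemma 2.2.

It remains to solve the instances in step 3. They are vertex-disjoint, have $O(n^{3/5})$ vertices each, and have weights at most $2W$. We solve them by the same scaling algorithm. Their own step 3 instances have $O(n^{9/25})$ vertices, and we solve those by repeated use of Lemma 2.2.

Step 3 thus costs $Ln^{9/25}X$ per scale, and step 4 costs $n^{2/5}X$. The total is at most $L^2n^{2/5}X$. This proves Theorem 1.1, given Lemma 2.4. ∎

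## 5 Proof of Lemma 2.4

We use the deterministic dynamic minimum-ratio cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [5, Section 3], in the following form.

It maintains a circulation $f$ in a multigraph with polynomially bounded gradients $g_e$ and with lengths $\lambda_e$ polynomially bounded above and below. It supports arc insertions and changes of gradients and lengths. Write $\|\Delta\|=\sum_e\lambda_e|\Delta_e|$. For a parameter $\kappa=M^{-o(1)}$ and a chosen step size $\eta$, each call does one of two things:

- it adds to $f$ a circulation $\Delta$ with $g\cdot\Delta=-\eta$ and $\|\Delta\|\le\eta/\kappa$; or
- it certifies that no nonzero circulation has $g\cdot\Delta\le-\frac12\|\Delta\|$.

It also reports flow values, so that the last reported value $\bar f_e$ always satisfies $\lambda_e|f_e-\bar f_e|\le\varepsilon$. For $\varepsilon=\kappa/100$ and $\eta=\kappa^2/100$, the amortized time and number of reports per operation are $M^{o(1)}$. We pad the graph to $\sqrt N$ arcs, and rebuild the structure whenever its size doubles.

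**The procedure.** Replace infinite capacities by a sufficiently large polynomial in $N$. Add a return arc of that capacity from the sink to the source, and let $|f|$ be its flow. Let $\delta$ be a sufficiently small inverse polynomial in $N$.

An arc of capacity $u_e$ is inserted with flow 0 and bounds $\alpha_e=-\delta$ and $\beta_e=u_e+\delta$. Put $h(r)=-\ln r+\delta/r$ and
$$\Psi=-\frac{|f|}{\mu}+\sum_e\big(h(f_e-\alpha_e)+h(\beta_e-f_e)\big).$$
Initially $\mu=1/12$. We give the solver the gradient of $\Psi$ and the lengths $|h'(f_e-\alpha_e)|+|h'(\beta_e-f_e)|$, both evaluated at $\bar f$.

We call the solver repeatedly. When a watched arc has $\bar f_e\ge u_e/2$, we fire it and raise $\alpha_e$ to $u_e/4$. At that moment $f_e\ge0.4u_e$. Watched arcs that do not fire have $f_e\le3u_e/4$. When the solver gives a certificate, we stop if $8\mu M'\le1/2$, where $M'$ is the current number of arcs. Otherwise we halve $\mu$.

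Since $h''\le(h')^2$, the true gradient along a step differs from $g_e$ by at most $\kappa\lambda_e/40$. So each step stays strictly within the bounds and lowers $\Psi$ by at least $\eta/2$.

**Claim.** *At a certificate, the relaxed network has maximum flow value less than $|f|+8\mu M'$.*

Suppose not, and put $G=8\mu M'$. Take residual capacities $\max\{u_e-f_e,0\}$ forwards and $\max\{f_e,0\}$ backwards, with infinite forward capacity on watched arcs. Every cut then has residual capacity at least $G$. So there is an acyclic residual flow of value $G$, and it decreases no arc at the source or sink. Close it up along the return arc to obtain a circulation $\Delta$.

Evaluate gradients and lengths at $f$. The barrier terms of arc $e$ contribute $2|\Delta_e||h'(r)|$ to $g\cdot\Delta+\|\Delta\|$, where $r$ is the distance to the bound towards which $\Delta_e$ moves.

For an unwatched arc with $\Delta_e\ne0$ we have $r\ge\max\{|\Delta_e|,\delta\}$, so it contributes at most 4. For a watched arc we have $r\ge1$, so it contributes at most $3\Delta_e$. The watched arcs together contribute at most $6G$. Hence
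$$g\cdot\Delta+\|\Delta\|\ \le\ -G/\mu+6G+4M'\ \le\ 0 .$$
Passing from $f$ to $\bar f$ leaves $g\cdot\Delta\le-\frac12\|\Delta\|$. This contradicts the certificate and proves the claim.

**The three properties.** The circulation violates the capacities by at most $\delta$ per arc. So $|f|$ exceeds the current maximum flow value by at most $M'\delta$. When the procedure stops, the claim shows that the relaxed and the actual maximum flow values differ by less than 1. Both are integers, which gives property 3.

A fired arc always carries at least a quarter of its capacity. Summing over the arcs at the source and at the sink gives property 2.

There are $O(\log N)$ values of $\mu$. During the first, the term $-|f|/\mu$ falls by $O(F+1)$. Each later one starts with $|f|\ge F-16\mu M'$, by the claim and the hypothesis of the lemma. So during it that term falls by $O(M')$.

Each insertion or firing raises the barrier sum by $O(\log N)$, and each barrier term is at least $-O(\log N)$. The number of steps is therefore $(M+F+\sqrt N)N^{o(1)}$. The barrier sum stays polynomially bounded, so the terms $\delta/r$ keep all lengths and gradients polynomially bounded, as the solver requires. This gives property 1. ∎
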